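\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\sm}{\smallsetminus}
\newcommand{\tail}{\mathit{tail}}
\newcommand{\head}{\mathit{head}}
\newcommand{\RPD}{\mathcal{RPD}^p}
\newcommand{\Rank}{\mathit{Rank}}
\newenvironment{pf}[1]{\par\medskip\noindent\textbf{Proof of #1:}\ }{\hfill$\Box$\par\medskip}

\title{\bf From Causes for Reachability Queries to Directed Cuts and Back:\\
A Parameterized Dichotomy for Unions of Labeled DAG Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

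\begin{document}
\maketitle

\begin{abstract}
The responsibility of a tuple for a query answer is determined by its smallest contingency set. Salimi and Bertossi showed that, for unions of conjunctive queries, responsibility is fixed-parameter tractable in the size of that set. Their argument does not reach recursive queries. We classify the problem for unions of labeled DAG patterns. These are boolean conjunctive queries over unary predicates and the reflexive-transitive closure of one binary relation, in which every variable occurs in a unary atom and the closure atoms form no directed cycle. Call a query \emph{orderable} if, whenever it is false, any two constants can be joined by an edge in at least one direction without making it true. In data complexity, and with exogenous tuples allowed, responsibility is fixed-parameter tractable for the orderable queries of this class and W[1]-hard for all the others. The criterion is decidable. The tractable side contains directed reachability, for which deciding whether a tuple is a cause at all is NP-complete. The hard side contains a query whose minimum repairs are fixed-parameter tractable. The algorithm rests on a new way of finding small nested directed cuts that leave prescribed pairs of vertices connected.
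\end{abstract}

\section{Introduction}

A user who is surprised by a query answer may want to know which tuples are to blame, and how much. Meliou et al.\ \cite{MGMS} made this precise. A tuple $\tau$ is an \emph{actual cause} for an answer if, after the removal of some \emph{contingency set} of other tuples, the answer holds with $\tau$ and fails without it. The smaller this set can be, the higher the \emph{responsibility} of $\tau$.

Responsibility is NP-hard already for simple conjunctive queries \cite{MGMS,FGIM}. However, the interesting causes are those with small contingency sets. Salimi and Bertossi \cite{SB} related causes to database repairs, diagnoses and hitting sets. They concluded that, for every union of conjunctive queries, responsibility is fixed-parameter tractable (FPT) in the size of the contingency set. The reason is that every witness for such a query has bounded size.

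This reason disappears with recursion. Causes for Datalog queries have been studied in \cite{BS,TS}, with reachability in a graph as the basic example. A contingency set for reachability has two opposite duties: it must destroy every path that avoids $\tau$, and it must spare some path through $\tau$. For a conjunctive query, the surviving witness can be guessed. Here it is a path of unbounded length. An edge is a cause for reachability from $s$ to $t$ exactly when it lies on a simple path from $s$ to $t$, and this is NP-complete to decide \cite{FHW}.

In this work we determine when responsibility remains FPT, for a class of queries built from reachability. The queries are unions of \emph{labeled DAG patterns}. A pattern asks for vertices with given labels, some of which must reach others, and the reachability requirements form no directed cycle. Tree patterns with labeled nodes and descendant edges are a special case. Our main results are the following. All are in data complexity, and the partition into endogenous and exogenous tuples is part of the input, as in \cite{SB}.

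\medskip
\noindent 1.\ For a union of labeled DAG patterns, responsibility is FPT if the query is \emph{orderable} (Definition~\ref{def:ord}), and W[1]-hard otherwise. Orderability is decidable (Theorem~\ref{thm:main}).

\noindent 2.\ A single connected labeled DAG pattern is orderable exactly when it is equivalent to a directed path pattern (Corollary~\ref{cor:path}). In particular, it is FPT to decide whether a given arc of a digraph lies in an inclusion-minimal $(s,t)$-cut of size at most $k$.

\noindent 3.\ For the union of two reachability patterns with distinct labels, it is FPT to decide whether \emph{some} tuple has high responsibility, but W[1]-hard to decide whether a \emph{given} tuple has (Corollary~\ref{cor:repairs}).

\noindent 4.\ The algorithm comes from a theorem on digraphs. Suppose the vertices must be given ranks from prescribed lists, so that at most $k$ arcs descend and some given pairs stay connected without those arcs. For fixed numbers of ranks and pairs, this is FPT in $k$ (Theorem~\ref{thm:rank}).

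\medskip
Earlier work mostly treats the first duty alone. The classical complexity of making a regular path query false is studied in \cite{AGMM,BSL}. In parameterized complexity, skew multicut \cite{CLLOR} and directed multicut with two or three pairs \cite{CHM,Hatzel} are FPT, while four pairs are W[1]-hard \cite{PW}. Finding a minimal cut through a given edge is known as \emph{network diversion} \cite{CWN}. Cuts that must preserve connections have FPT algorithms in undirected graphs \cite{MOR,Kenig}. We know of no earlier one for directed network diversion.

Our main external tool is the flow augmentation of Kim, Kratsch, Pilipczuk and Wahlstr\"om \cite{KKPW}. It adds artificial arcs so that an unknown minimal cut becomes a minimum cut. It gives no guarantee that the other minimum cuts of the new graph spare any path of the original one. Our main technical contribution is to recover such a guarantee.

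Section~\ref{sec:prel} fixes notation. Section~\ref{sec:rank} turns responsibility for orderable queries into a ranking problem, which Section~\ref{sec:cuts} solves. Section~\ref{sec:hard} goes in the opposite direction, from a hard cut problem to responsibility. Section~\ref{sec:compl} derives the dichotomy, and Section~\ref{sec:disc} discusses its limits. Proofs not given in the text are in the appendix.

\section{Preliminaries}\label{sec:prel}

The schema has one binary predicate $E$ and a finite set $\Sigma$ of unary predicates. An instance $D$ is a finite set of tuples. The \emph{type} of a constant $a$ in $D$ is $\{A\in\Sigma \mid A(a)\in D\}$. We write $a\preceq b$ if a possibly empty path of $E$-tuples leads from $a$ to $b$.

A \emph{(labeled) pattern} is a non-empty, existentially closed conjunction of atoms $A(x)$ and $x\preceq y$, without constants, in which every variable occurs in a unary atom. A \emph{match} is a satisfying assignment. A pattern is a \emph{DAG pattern} if its $\preceq$-atoms form no directed cycle. It is a \emph{path pattern} if they form a single directed path through all its variables. A \emph{reachability query} is a non-empty finite union of patterns, and a \emph{DAG query} is one whose patterns are DAG patterns. A fixed answer to an open query can be marked by fresh unary predicates with exogenous tuples, so we only consider boolean queries.

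\medskip\noindent{\bf Causality and Responsibility.}\ \
An instance is partitioned as $D=D^n\cup D^x$ into \emph{endogenous} and \emph{exogenous} tuples. A \emph{contingency set} for $\tau\in D^n$ and a query $\Q$ is a set $\Gamma\subseteq D^n\sm\{\tau\}$ such that
\[
D\sm\Gamma\models\Q \qquad\text{and}\qquad D\sm(\Gamma\cup\{\tau\})\not\models\Q .
\]
The \emph{responsibility} $\rho_D(\tau)$ is $1/(1+|\Gamma|)$ for a smallest such $\Gamma$, and $0$ if there is none \cite{MGMS}. The problem $\RPD(\Q)$ has input $(D^n,D^x,\tau,k)$ and parameter $k$. It asks whether $\tau$ has a contingency set of size at most $k$. Up to a shift of the parameter, this is the problem of \cite[Sec.~6.1]{SB}. As there, \emph{S-minimal} means minimal under inclusion.

\begin{example}\label{ex:one}
Let $\Q_1\!:\exists xy\,(A(x)\wedge x\preceq y\wedge B(y))$, with $D^x=\{A(a),B(c)\}$ and $D^n=\{E(a,b),E(b,c),E(a,c)\}$. For $\tau=E(a,b)$, the set $\{E(a,c)\}$ is a contingency set, and $\rho_D(\tau)=\frac12$. The larger set $\{E(a,c),E(b,c)\}$ is not one, because it spares no path through $\tau$.
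\end{example}

\noindent{\bf Parameterized Complexity.}\ \
\emph{FPT time} is $f(k)\,n^{O(1)}$, where $n$ is the input size and $f$ is computable. A W[1]-hard problem is not FPT unless $\mathrm{FPT}=\mathrm{W[1]}$ \cite{Cygan}. We call a quantity \emph{small} if it is at most $f(k)(\log n)^{f(k)}$ for a computable $f$. A product of small quantities is small if the number of factors depends only on $k$. Every small quantity is at most $f'(k)\,n$ for a computable $f'$. To \emph{guess} means to try all possibilities. Our algorithms are deterministic.

\medskip\noindent{\bf Cuts and Flows.}\ \
Digraphs may have parallel arcs. An arc has capacity one unless it is declared \emph{rigid}, in which case its capacity is infinite. The set of arcs leaving a vertex set $X$ is $\delta^+(X)$. An \emph{$(s,t)$-cut} is a set of non-rigid arcs that meets every path from $s$ to $t$.

Suppose the minimum $(s,t)$-cuts have size $q$. Fix a maximum flow, given by simple paths $F_1,\dots,F_q$ that share no non-rigid arc. A minimum cut $Z$ consists of exactly one arc from each $F_j$. This has the following consequence.
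\begin{itemize}
\item[(F)] After the removal of $Z$, the head of an arc that precedes $Z$ on $F_j$ does not reach $t$, and the tail of an arc that follows $Z$ on $F_j$ is not reachable from $s$.
\end{itemize}
The minimum cuts are exactly the sets $\delta^+(X)$ such that $s\in X$, $t\notin X$, and
\begin{equation}\label{eq:flow}
\begin{array}{ll}
\tail(e)\in X\rightarrow\head(e)\in X &\quad\text{if $e$ is rigid or lies on no $F_j$,}\\
\head(e)\in X\rightarrow\tail(e)\in X &\quad\text{if $e$ lies on some $F_j$.}
\end{array}
\end{equation}
Such an $X$ meets every $F_j$ in an initial segment.

A set $M$ of new rigid arcs \emph{captures} an $(s,t)$-cut $Z$ of $G$ if $Z$ is a minimum $(s,t)$-cut of $G+M$.

\begin{theorem}[flow augmentation \cite{KKPW}]\label{thm:fa}
There is a computable function $\varepsilon(k)=2^{-O(k^4\log k)}$ such that the following hold for every digraph $G$, distinct vertices $s,t$, and integer $k$.
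\begin{enumerate}
\item[(a)] There is a probability distribution on sets $M$ under which each S-minimal $(s,t)$-cut of size at most $k$ is captured with probability at least $\varepsilon(k)$.
\item[(b)] In FPT time one can compute a family $\mc M$ of $2^{O(k^4\log k)}(\log n)^{O(k^3)}$ sets such that each of these cuts is captured by some $M\in\mc M$.
\end{enumerate}
\end{theorem}

\section{Rankings From Causes}\label{sec:rank}

The dichotomy is governed by the following property.

\begin{definition}\label{def:ord}
A reachability query $\Q$ is \emph{orderable} if, for every instance $D\not\models\Q$ and all constants $a,b$, we have $D\cup\{E(a,b)\}\not\models\Q$ or $D\cup\{E(b,a)\}\not\models\Q$.
\end{definition}

\begin{example}\label{ex:two}
(ex.~\ref{ex:one} cont.) The query $\Q_1$ is orderable. If adding $E(a,b)$ makes it true, some $A$-vertex reaches $a$. If adding $E(b,a)$ makes it true, $a$ reaches some $B$-vertex. If both happen, $\Q_1$ was true already. In contrast, consider
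\begin{align*}
\Q_2:\ &\exists xy\,(A_1(x)\wedge x\preceq y\wedge B_1(y))\ \vee\ \exists xy\,(A_2(x)\wedge x\preceq y\wedge B_2(y)),\\
\Q_3:\ &\exists xyz\,(A(x)\wedge x\preceq y\wedge B(y)\wedge x\preceq z\wedge C(z)).
\end{align*}
Neither is orderable. For $\Q_2$ take $\{A_1(a),B_2(a),A_2(b),B_1(b)\}$, and for $\Q_3$ take $\{A(a),B(a),A(b),C(b)\}$.
\end{example}

Suppose $(D,a,b)$ violates Definition~\ref{def:ord}. Keep only $a$, $b$, and the constants of one match in each of the two extensions. Keep their types, and make every $\preceq$-pair of $D$ among them an $E$-tuple. The query is still false. Both matches survive, since a simple path uses the added edge at most once. So we obtain:

\begin{proposition}\label{pro:dec}
If the patterns of $\Q$ have at most $v$ variables each and $\Q$ is not orderable, then there is a counterexample with at most $2v+2$ constants. Hence orderability is decidable.
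\end{proposition}

For an orderable query, every falsifying instance can be completed to one in which any two constants are comparable. If the patterns are DAG patterns, this order can be compressed to a bounded number of levels.

To state this, list the variables of a pattern of a DAG query $\Q$ as $x_1,\dots,x_m$, so that $x$ comes before $y$ for every atom $x\preceq y$. Let $\theta_j\neq\emptyset$ be the set of unary predicates applied to $x_j$. Every sequence $\theta_1\cdots\theta_m$ obtained in this way is a \emph{word of $\Q$}.

\begin{definition}
(a) A \emph{template} is a sequence $T=(\Delta_0,\dots,\Delta_r)$ of non-empty families of subsets of $\Sigma$, each closed under taking subsets.
(b) $T$ \emph{contains} $\theta_1\cdots\theta_m$ if there are $\ell_1\le\dots\le\ell_m$ with $\theta_j\in\Delta_{\ell_j}$ for all $j$. It is \emph{safe} if it contains no word of $\Q$.
(c) An instance \emph{fits} $T$ if its constants have ranks $\lambda(a)\in\{0,\dots,r\}$ such that the type of $a$ belongs to $\Delta_{\lambda(a)}$, and $\lambda(a)\le\lambda(b)$ for every tuple $E(a,b)$.
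\end{definition}

\begin{proposition}\label{pro:temp}
For every orderable DAG query $\Q$ there is an $r\ge1$ such that $D\not\models\Q$ iff $D$ fits some safe template $(\Delta_0,\dots,\Delta_r)$.
\end{proposition}

\begin{example}
(ex.~\ref{ex:one} cont.) For $\Q_1$ one template suffices: $\Delta_0=\{\emptyset,\{B\}\}$ and $\Delta_1=\{\emptyset,\{A\}\}$. Rank $1$ goes to the constants that are reachable from an $A$-vertex.
\end{example}

So a contingency set must remove the edges that go down in some ranking, and it must spare the paths used by some match.

\begin{definition}
An instance of $\Rank(r,p)$ consists of a digraph $G$ without rigid arcs, a list $L(v)\subseteq\{0,\dots,r\}$ for each vertex $v$, at most $p$ pairs of vertices called \emph{requests}, and a parameter $k$. A \emph{ranking} chooses $\lambda(v)\in L(v)$ for every $v$. An arc $e$ \emph{descends} if $\lambda(\tail(e))>\lambda(\head(e))$. A \emph{solution} is a ranking with at most $k$ descending arcs such that, for every request $(s,t)$, some path from $s$ to $t$ has no descending arc.
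\end{definition}

\begin{proposition}\label{pro:red}
For every orderable DAG query $\Q$ there are $r,p\ge 1$ with the following property. From an instance of $\RPD(\Q)$ with $k\le|D|$ one can compute, in polynomial time, a list of instances of $\Rank(r,p)$ with the same $k$, such that the given instance is positive iff one of them has a solution.
\end{proposition}

\section{Cuts That Preserve Paths}\label{sec:cuts}

It is tempting to choose a path for each request in advance and protect it. The next example shows the difficulty.

\begin{example}\label{ex:ladder}
A \emph{ladder} consists of two paths $U[0]\to\dots\to U[N]$ and $V[0]\to\dots\to V[N]$, with \emph{rungs} $U[a-1]\to V[a]$ for $1\le a\le N$. Remove the $x$-th arc of $U$ and the $y$-th arc of $V$. Then $U[0]$ reaches $V[N]$ iff $y\le x$. When $x=y$, exactly one path survives, and it is different for each $x$. With $k/2$ ladders in series, $N^{k/2}$ paths are needed to cover all cases.
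\end{example}

Nevertheless, survival in the ladder is described by one comparison between the positions of two removed arcs. We show that, after a small number of guesses, such comparisons always suffice.

\subsection{Frames and barriers}

\begin{definition}
A \emph{frame} consists of pairwise disjoint, non-empty, linearly ordered sets of arcs $K_1,\dots,K_q$, called \emph{tracks}, and a conjunction $\Phi$ of implications $a\rightarrow b$, where $a$ and $b$ are boolean variables or constants. The variables include $[z_i\ge e]$ for all $i$ and $e\in K_i$, and $\Phi$ includes the implications that make these describe a tuple $z\in K_1\times\dots\times K_q$. The \emph{points} of the frame are the tuples described by models of $\Phi$. A \emph{subframe} is obtained by adding implications.
\end{definition}

We write $[z_i>e]$ for the variable of the successor of $e$, or for \emph{false} if $e$ is last. We also treat a point as a set of arcs. Models of $\Phi$ are closed under conjunction and disjunction. Hence points are closed under componentwise minimum and maximum, and the least and greatest points, if there are any points, can be found in polynomial time. To \emph{drop} an arc $e$ from $K_i$, we add $[z_i\ge e]\rightarrow[z_i>e]$ and remove $e$ from the track.

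By (\ref{eq:flow}), the minimum cuts of a digraph are the points of a frame. Its $j$-th track consists of the non-rigid arcs of $F_j$, and $[z_j\ge e]$ stands for $\tail(e)\in X$.

\begin{definition}
Consider a frame, a digraph $G$ on the same vertices, and vertices $s,t$. (The tracks may contain arcs that are not in $G$.) A \emph{barrier} for a point $z$ is a vertex set $S$ with $s\in S$ and $t\notin S$ such that every arc of $G$ leaving $S$ belongs to $z$. Its \emph{support} is the set of indices $i$ for which $z_i$ is an arc of $G$ leaving $S$. The barrier is \emph{tidy} if, for every $i$ in its support, no arc $e>z_i$ of $K_i$ has its tail in $S$.
\end{definition}

A point has a barrier iff its removal separates $s$ from $t$. Tidy barriers can be excluded exactly. Put $\gamma(q)=(q+1)^{2^{q+1}}$.

\begin{proposition}\label{pro:excl}
Given a frame with $q$ tracks, and $G,s,t$, one can compute, in FPT time with parameter $q$, at most $\gamma(q)$ subframes whose points, taken together, are exactly the points that have no tidy barrier.
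\end{proposition}

The proof treats the supports in order of size. Once the smaller supports are gone, the points with a tidy barrier of the next support form a lattice. The complement of that lattice is covered by $q^2$ subframes. Covering the complement of a lattice by lattices is an idea from submodular minimization \cite{GR}.

\subsection{Making barriers tidy}

Consider a request whose two ends have rank $\ell$. Its path must stay within rank $\ell$, so it is hemmed in by two cuts. For arcs of the lower cut, tidiness will be automatic. For arcs of the upper cut we only get its mirror image, which concerns the heads of earlier arcs. Proposition~\ref{pro:excl} needs the same property on all tracks. We obtain it by thinning out the tracks of the upper cut.

Fix a digraph $G$ without rigid arcs, distinct vertices $s,t$, and $k$. Let $R(W)$ be the set of vertices reachable from $s$ in $G-W$. Let $G[Y]$ have all the vertices of $G$, but only the arcs with both ends in $Y$. For an arc $e$ and a vertex set $Y$, let $\mc C(e,Y)$ be the set of S-minimal $(s,t)$-cuts $W$ such that
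\[
|W|\le k,\qquad e\in W,\qquad \head(e)\text{ reaches $t$ in }G[Y]-W .
\]
A member $W$ of $\mc C(e,Y)$ is \emph{farthest} if $R(W)$ is maximal under inclusion among the members. The first lemma is a directed relative of Kenig's bound on connectivity-preserving important separators \cite{Kenig}.

\begin{lemma}\label{lem:far}
$\mc C(e,Y)$ has at most $\gamma(k)/\varepsilon(k)$ farthest members, and they can be computed in FPT time.
\end{lemma}

The second lemma is the anti-isolation lemma, due to Marx (see \cite{PW}). We include a short proof of a weak bound.

\begin{lemma}\label{lem:iso}
Let $v_1,\dots,v_N$ be vertices, and let $C_1,\dots,C_N$ be sets of at most $c$ arcs. Suppose that $v_b$ reaches $t$ in $G-C_a$ iff $a=b$. Then $N\le(c+1)/\varepsilon(c+1)$.
\end{lemma}

Together, they give a partition that works for all the relevant cuts at once.

\begin{proposition}\label{pro:thin}
Let $K$ be a linearly ordered set of arcs of $G$. For each $e\in K$, let $Y_e$ be a vertex set that contains $t$, is entered by at most $k$ arcs, and contains the head of no earlier arc of $K$. In FPT time, $K$ can be partitioned into a small number of classes with the following property: if $e<e'$ are in the same class and $W\in\mc C(e,Y_e)$, then $\tail(e')\notin R(W)$.
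\end{proposition}

\subsection{Solving the ranking problem}

Rankings correspond to cuts in a digraph with $r$ copies of $G$. Flow augmentation, used as for bundled cuts in \cite{KKPW}, produces a frame whose points are sets of descending arcs. Proposition~\ref{pro:thin} ensures that every point that breaks a request has a tidy barrier. Proposition~\ref{pro:excl} then removes those points.

\begin{theorem}\label{thm:rank}
For all fixed $r,p\ge1$, the problem $\Rank(r,p)$ is FPT with parameter $k$.
\end{theorem}

\section{Causes From Cuts}\label{sec:hard}

Every query that is not orderable can simulate the following problem.

\begin{definition}
An instance of \emph{two-pair diversion} consists of a digraph $G$, possibly with rigid arcs, a non-rigid arc $\tau$, a parameter $k$, and four distinct terminals. The terminals $s_1,s_2$ have no incoming arcs, and $t_1,t_2$ have no outgoing arcs. There are no parallel arcs, and no arc joins two terminals. A subgraph is \emph{linked} if it has a path from $s_1$ to $t_1$ or from $s_2$ to $t_2$. The question is whether there is a set $\Gamma$ of at most $k$ non-rigid arcs such that $G-\Gamma$ is linked and $G-\Gamma-\tau$ is not.
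\end{definition}

\begin{proposition}\label{pro:hard}
Two-pair diversion is W[1]-hard.
\end{proposition}

The proof uses the grid gadget of Pilipczuk and Wahlstr\"om \cite{PW}, which requires several paths to be cut at the same position. They enforce this with additional terminal pairs, and Hatzel et al.\ \cite{Hatzel} enforce it with weights. We enforce it with the one path that must survive, by sending that path through a series of ladders.

Now let $(D_0,a,b)$ show that $\Q$ is not orderable, and take an instance of two-pair diversion. Rename $s_1$ and $t_2$ as $a$, rename $s_2$ and $t_1$ as $b$, and use fresh constants for the other vertices. Add the arcs to $D_0$ as $E$-tuples. The endogenous tuples are the non-rigid arcs.

Fresh constants have no labels, so a match uses only constants of $D_0$. After any endogenous deletions, reachability among these is generated by the edges of $D_0$ and at most two further pairs. The pair $(a,b)$ is present iff $s_1$ still reaches $t_1$, and $(b,a)$ is present iff $s_2$ still reaches $t_2$. By the choice of $D_0$, the query is true iff the remaining digraph is linked. This proves:

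\begin{proposition}\label{pro:embed}
If a reachability query $\Q$ is not orderable, then two-pair diversion reduces to $\RPD(\Q)$ in polynomial time, with the same parameter.
\end{proposition}

\section{Complexity Results}\label{sec:compl}

Proposition~\ref{pro:red} and Theorem~\ref{thm:rank} give the upper bound. Propositions~\ref{pro:hard} and~\ref{pro:embed} give the lower bound. With Proposition~\ref{pro:dec}, we obtain the dichotomy.

\begin{theorem}\label{thm:main}
Let $\Q$ be a union of labeled DAG patterns.
(a) If $\Q$ is orderable, then $\RPD(\Q)$ is FPT.
(b) Otherwise, $\RPD(\Q)$ is W[1]-hard.
(c) Given $\Q$, it is decidable which case holds.
\end{theorem}

For a single pattern, the criterion is easy to describe. A pattern is \emph{connected} if its $\preceq$-atoms connect all its variables when directions are ignored.

\begin{corollary}\label{cor:path}
A connected labeled DAG pattern $\Q$ is orderable iff it is equivalent to a path pattern. So $\RPD(\Q)$ is FPT in that case, and W[1]-hard in every other case.
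\end{corollary}

For $\Q_1$, this says that directed network diversion is FPT in the size of the cut. Indeed, an arc lies in an S-minimal $(s,t)$-cut of size at most $k+1$ iff it has a contingency set of size at most $k$.

\subsection{Consequences for repairs}

Suppose $D\models\Q$. Some tuple has a contingency set of size at most $k$ iff $\Q$ can be made false by deleting at most $k+1$ endogenous tuples. This is the link between most responsible causes and minimum repairs that is exploited in \cite{SB}.

For $\Q_2$ of Example~\ref{ex:two}, the deletion problem is directed multicut with two pairs. Represent $A_c(v)$ by an arc from a new vertex $s_c$ to $v$, and $B_c(v)$ by an arc from $v$ to a new vertex $t_c$. Use $k+2$ parallel arcs for each exogenous tuple. Directed multicut with two pairs is FPT in the number of deleted arcs \cite{CHM}. Since $\Q_2$ is not orderable, we obtain:

\begin{corollary}\label{cor:repairs}
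For $\Q_2$, deciding whether some tuple has responsibility at least $1/(k+1)$ is FPT with parameter $k$. Deciding whether a given tuple has that responsibility is W[1]-hard.
\end{corollary}

\section{Discussion and Conclusions}\label{sec:disc}

For conjunctive queries, the duty to spare a witness is harmless in the parameterized setting. For reachability queries it can change the complexity, and for DAG queries orderability tells exactly when responsibility stays tractable. The classification has the following limits.

\medskip\noindent{\bf Cyclic patterns.}\ \
The lower bound holds for all reachability queries. The upper bound uses acyclicity only to bound the number of ranks. The query asking for an $A$-vertex and a $B$-vertex in the same strongly connected component is orderable, but needs unboundedly many ranks. We leave its complexity open.

\medskip\noindent{\bf Unlabeled variables and exogenous tuples.}\ \
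Proposition~\ref{pro:embed} uses both the label on every variable and the presence of exogenous tuples. We make no claim about the lower bound without them.

\medskip\noindent{\bf Regular path queries.}\ \
Suppose a language of non-empty words is determined by its permitted first letters, last letters, and pairs of consecutive letters. Its path query reduces to $\Q_1$, with one arc for each tuple and exogenous arcs between compatible tuples (compare \cite{AGMM}). So its responsibility problem is FPT. A classification for all regular path queries remains open.

\medskip\noindent{\bf Running time.}\ \
The dependence on $k$ is far from practical, since $\gamma$ is already doubly exponential. The degree of the polynomial depends on the query. We do not know whether time $2^{\mathit{poly}(k)}n^{O(1)}$ is possible.

\begin{thebibliography}{99}\small

\bibitem{AGMM} A.~Amarilli, W.~Gatterbauer, N.~Makhija and M.~Monet. Resilience for regular path queries: towards a complexity classification. In \emph{PODS}, 2025.

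\bibitem{BS} L.~Bertossi and B.~Salimi. Causes for query answers from databases: Datalog abduction, view-updates, and integrity constraints. \emph{Int. J. Approximate Reasoning} 90, 2017. arXiv:1611.01711.

\bibitem{BSL} M.~Bodirsky, \v{Z}.~Semani\v{s}inov\'a and C.~Lutz. The complexity of resilience problems via valued constraint satisfaction. arXiv:2309.15654. Conference version in \emph{LICS}, 2024.

\bibitem{CLLOR} J.~Chen, Y.~Liu, S.~Lu, B.~O'Sullivan and I.~Razgon. A fixed-parameter algorithm for the directed feedback vertex set problem. \emph{J. ACM} 55(5), 2008.

\bibitem{CHM} R.~Chitnis, M.~Hajiaghayi and D.~Marx. Fixed-parameter tractability of directed multiway cut parameterized by the size of the cutset. \emph{SIAM J. Computing} 42(4), 2013.

\bibitem{CWN} C.~Cullenbine, R.~K.~Wood and A.~Newman. Theoretical and computational advances for network diversion. \emph{Networks} 62(3), 2013.

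\bibitem{Cygan} M.~Cygan et al. \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{FHW} S.~Fortune, J.~Hopcroft and J.~Wyllie. The directed subgraph homeomorphism problem. \emph{Theoretical Computer Science} 10, 1980.

\bibitem{FGIM} C.~Freire, W.~Gatterbauer, N.~Immerman and A.~Meliou. A characterization of the complexity of resilience and responsibility for self-join-free conjunctive queries. arXiv:1507.00674, 2015.

\bibitem{GR} M.~Goemans and V.~S.~Ramakrishnan. Minimizing submodular functions over families of sets. \emph{Combinatorica} 15(4), 1995.

\bibitem{Hatzel} M.~Hatzel, L.~Jaffke, P.~T.~Lima, T.~Masa\v{r}\'{\i}k, M.~Pilipczuk, R.~Sharma and M.~Sorge. Fixed-parameter tractability of directed multicut with three terminal pairs parameterized by the size of the cutset: twin-width meets flow-augmentation. In \emph{SODA}, 2023.

\bibitem{Kenig} B.~Kenig. Connectivity-preserving important separators. arXiv preprint, 2025.

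\bibitem{KKPW} E.~J.~Kim, S.~Kratsch, M.~Pilipczuk and M.~Wahlstr\"om. Flow-augmentation I: directed graphs. \emph{J. ACM} 72(1), 2025. Conference version in \emph{STOC}, 2022.

\bibitem{MOR} D.~Marx, B.~O'Sullivan and I.~Razgon. Finding small separators in linear time via treewidth reduction. \emph{ACM Trans. Algorithms} 9(4), 2013.

\bibitem{MGMS} A.~Meliou, W.~Gatterbauer, K.~F.~Moore and D.~Suciu. The complexity of causality and responsibility for query answers and non-answers. \emph{PVLDB} 4(1), 2010.

\bibitem{PW} M.~Pilipczuk and M.~Wahlstr\"om. Directed multicut is W[1]-hard, even for four terminal pairs. \emph{ACM Trans. Computation Theory} 10(3), 2018.

\bibitem{SB} B.~Salimi and L.~Bertossi. From causes for database queries to repairs and model-based diagnosis and back. In \emph{ICDT}, 2015. arXiv:1412.4311.

\bibitem{TS} R.~B.~Thapa and S.~Staab. Causality and minimal supports in recursive Datalog. arXiv:2607.16443, 2026.

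\end{thebibliography}

\appendix
\section{Appendix: Proofs of Results}

\begin{pf}{Proposition~\ref{pro:temp}}
Let $r$ be the total length of the words of $\Q$.

Suppose $D$ fits a template through $\lambda$, and $h$ is a match of a pattern. Sort the variables by $\lambda(h(x))$, breaking ties by a fixed topological order of the pattern. The result is again a topological order, and the template contains its word. So an instance that fits a safe template falsifies $\Q$.

Conversely, let $D\not\models\Q$. By orderability we can add an edge for each pair of constants in turn, keeping $\Q$ false. The strongly connected components of the result are linearly ordered by reachability, say as $C_1,\dots,C_N$. Let $\Delta'_i$ consist of all subsets of types of constants in $C_i$. The sequence $(\Delta'_1,\dots,\Delta'_N)$ contains no word of $\Q$, since a contained word would give a match.

For a word $w$, let $g_w(i)<|w|$ be the length of its longest prefix contained in $(\Delta'_1,\dots,\Delta'_i)$. Then $g_w$ is non-decreasing, and
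\begin{equation}\label{eq:next}
\text{the letter of $w$ at position $g_w(i)+1$ does not belong to $\Delta'_i$.}
\end{equation}
The vector $(g_w(i))_w$ takes at most $r$ values, each on an interval of indices. Merge each interval into one level, taking the union of its families. The instance $D$ fits the merged sequence, and (\ref{eq:next}) still holds for its levels.

Suppose the merged sequence contained $w$ at levels $\ell_1\le\dots\le\ell_{|w|}$. We show $g_w(\ell_j)\ge j$ by induction on $j$. Monotonicity gives $g_w(\ell_j)\ge j-1$, and (\ref{eq:next}) excludes equality. For $j=|w|$ this is a contradiction. So the merged sequence is safe. Padding it with levels $\{\emptyset\}$ keeps it safe, because all letters are non-empty.
\end{pf}

\begin{pf}{Proposition~\ref{pro:red}}
Take $r$ from Proposition~\ref{pro:temp}. Guess a safe template, a pattern of $\Q$, and an assignment $h$ that maps its unary atoms to tuples of $D$. Call these tuples \emph{protected}. For each atom $x\preceq y$, guess whether its path uses $\tau$. If not, create the request $(h(x),h(y))$. If so, $\tau$ must be some $E(c,d)$, and we create the requests $(h(x),c)$ and $(d,h(y))$. There are polynomially many guesses, and the number of requests is bounded in terms of $\Q$.

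The digraph has the constants of $D$ as vertices, with full lists. An $E$-tuple other than $\tau$ gives one arc if it is endogenous, and $k+1$ parallel arcs otherwise.

For a constant $a$ and a rank $\ell$, let $c_a(\ell)$ be the least number of endogenous, unprotected unary tuples whose removal from $D\sm\{\tau\}$ puts the type of $a$ into $\Delta_\ell$. If this is impossible, let $c_a(\ell)=k+1$. Add a pendant vertex $(a,\ell)$ with list $\{0,\dots,r\}\sm\{\ell\}$, and join it to $a$ by $c_a(\ell)$ arcs in each direction. Given $\lambda(a)$, the least possible number of descending arcs between $a$ and its pendant vertices is exactly $c_a(\lambda(a))$.

Let $\Gamma$ be a contingency set with $|\Gamma|\le k$. Choose a match in $D\sm\Gamma$, with simple paths for its $\preceq$-atoms, and a safe template that $D\sm(\Gamma\cup\{\tau\})$ fits through some $\lambda$. Constants that no longer occur get rank $0$. Consider the corresponding guess. Every descending $E$-tuple other than $\tau$ is in $\Gamma$, and $\Gamma$ has at least $c_a(\lambda(a))$ unary tuples on each $a$. The chosen paths, split at $\tau$, do not descend. So $\lambda$ extends to a solution.

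Conversely, take a solution $\lambda$ for some guess. Let $\Gamma$ consist of the descending $E$-tuples other than $\tau$ and, for each $a$, a set of unary tuples attaining $c_a(\lambda(a))$. Then $|\Gamma|\le k$ and $\Gamma\subseteq D^n\sm\{\tau\}$. The instance $D\sm(\Gamma\cup\{\tau\})$ fits the template, so it falsifies $\Q$. Simple paths between constants avoid the pendant vertices. Hence the requests and the protected tuples make $h$ a match in $D\sm\Gamma$.
\end{pf}

\begin{pf}{Proposition~\ref{pro:excl}}
For $q=0$ it suffices to test whether $s$ reaches $t$, so let $q\ge1$. We process the sets $J\subseteq\{1,\dots,q\}$ in order of non-decreasing size. We maintain a list of subframes whose points are exactly those that have no tidy barrier with a support processed so far. Fix the next $J$ and a subframe from the list. Let $B$ be the set of its points that have a tidy barrier with support $J$. By the invariant, for a point of this subframe, a tidy barrier whose support is contained in $J$ has support exactly $J$.

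\smallskip\noindent\emph{$B$ is closed under minimum and maximum.}
Let $z,z'\in B$, with tidy barriers $S,S'$ of support $J$. An arc of $G$ that leaves $S\cap S'$ or $S\cup S'$ leaves $S$ or $S'$. So it is $z_i$ or $z'_i$ for some $i\in J$.

If $i\in J$ and $z_i<z'_i$, then $\tail(z'_i)\notin S$, so $z'_i$ does not leave $S\cap S'$. The case $z'_i<z_i$ is symmetric. Hence $S\cap S'$ is a barrier for $\min(z,z')$, with support contained in $J$. It is tidy, because an arc later than $\min(z_i,z'_i)$ has its tail outside $S$ or outside $S'$. So its support is $J$, and $\min(z,z')\in B$.

In particular, if $i\in J$ and $z_i<z'_i$, then $z_i$ leaves $S\cap S'$, and $\tail(z_i)\in S'$. The tracks are disjoint, so $z_i$ is not an arc of $z'$ and does not leave $S'$. Thus $\head(z_i)\in S'$, and $z_i$ does not leave $S\cup S'$. Hence $S\cup S'$ is a barrier for $\max(z,z')$, with support contained in $J$. It is tidy, because an arc later than both $z_i$ and $z'_i$ has its tail in neither set. So $\max(z,z')\in B$.

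\smallskip\noindent\emph{The binary projections of $B$ can be computed.}
Add variables $[v\in S]$ to the formula of the subframe, together with $s\in S$, $t\notin S$, and the clauses
\[
\begin{array}{ll}
{}[\tail(e)\in S]\rightarrow[\head(e)\in S] & \text{for arcs $e$ of $G$ outside $\bigcup_{i\in J}K_i$,}\\
{}[\tail(e)\in S]\rightarrow[z_i\ge e] & \text{for $i\in J$ and $e\in K_i$,}\\
{}[\tail(e)\in S]\wedge[z_i>e]\rightarrow[\head(e)\in S] & \text{for $i\in J$ and arcs $e\in K_i$ of $G$.}
\end{array}
\]
Every tidy barrier with support $J$ satisfies these clauses. Every model gives a tidy barrier with support contained in $J$. So the models describe exactly the points of $B$. The formula is Horn, so we can test in polynomial time whether two prescribed components occur together in a point of $B$.

\smallskip\noindent\emph{Removing $B$.}
For $1\le i,j\le q$, including $i=j$, let
\[
\Psi_{ij}\ =\ \bigwedge_{b\in B}\big([z_j\ge b_j]\rightarrow[z_i>b_i]\big).
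\]
This formula depends only on a binary projection of $B$. A point $z\in B$ violates every $\Psi_{ij}$, as $b=z$ shows. Conversely, suppose $z$ violates every $\Psi_{ij}$. Then there are $b^{ij}\in B$ with $b^{ij}_j\le z_j$ and $b^{ij}_i\ge z_i$. The point $\min_j b^{ij}$ is at most $z$ in every component, and it agrees with $z$ in component $i$. So $z=\max_i\min_j b^{ij}\in B$.

We therefore replace the subframe by the $q^2$ subframes obtained by adding one $\Psi_{ij}$. After $2^q$ rounds there are at most $(q^2)^{2^q}\le\gamma(q)$ subframes.
\end{pf}

\begin{pf}{Lemma~\ref{lem:far}}
An S-minimal cut $W$ equals $\delta^+(R(W))$, so it is determined by $R(W)$. For each set $M$ we compute at most $\gamma(k)$ \emph{candidates}, which include every farthest member captured by $M$.

We may assume that the minimum cuts of $G+M$ have size at most $k$ and that one of them contains $e$. Consider the frame of the minimum cuts that contain $e$. Suppose $z$ is a point for which $\head(e)$ does not reach $t$ in $G[Y]-z$. Let $S$ be the set of vertices that do reach $t$ in that graph. Every arc of $G[Y]$ entering $S$ belongs to $z$. By (F), no arc that precedes $z$ on a flow path has its head in $S$.

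Reverse all arcs and all track orders. This gives a frame again, by negating the variables. In the reverse of $G[Y]$, the set $S$ is a tidy barrier from $t$ to $\head(e)$. So Proposition~\ref{pro:excl}, translated back, gives at most $\gamma(k)$ subframes. Their points are exactly the minimum cuts $z\ni e$ for which $\head(e)$ reaches $t$ in $G[Y]-z$. From each non-empty subframe take the greatest point $z$, in the original orders. Choose an S-minimal $(s,t)$-cut $W'\subseteq z$ of $G$, and make it a candidate if $W'\in\mc C(e,Y)$.

Let $W$ be a farthest member captured by $M$. It is a point of one of the subframes, whose greatest point we call $z$. An arc of $z\sm W$ follows $W$ on its flow path, so by (F) its tail is not in $R(W)$. Hence $R(W)\subseteq R(z)\subseteq R(W')$. In particular, $s$ reaches $\tail(e)$ in $G-z$. Also, $\head(e)$ reaches $t$ in $G[Y]-z$. So $W'$ must contain $e$, and $W'\in\mc C(e,Y)$. Since $W$ is farthest, $W'=W$.

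Thus each $M$ captures at most $\gamma(k)$ farthest members. By Theorem~\ref{thm:fa}(a), a random $M$ captures each of them with probability at least $\varepsilon(k)$. Taking expectations gives the bound. To compute them, collect the candidates for all $M$ in the family of Theorem~\ref{thm:fa}(b), and keep those with maximal $R(\cdot)$.
\end{pf}

\begin{pf}{Lemma~\ref{lem:iso}}
Add a new source $s'$ with an arc to each $v_b$. The set $C_a\cup\{(s',v_a)\}$ is an $(s',t)$-cut, and every S-minimal cut within it contains $(s',v_a)$. By Theorem~\ref{thm:fa}(a), with probability at least $\varepsilon(c+1)$, this arc lies in a minimum cut of size at most $c+1$ of the augmented graph. For a fixed augmentation, at most $c+1$ arcs leaving $s'$ have this property, because each must be the first arc of a path of a fixed maximum flow. Hence $N\varepsilon(c+1)\le c+1$.
\end{pf}

\begin{pf}{Proposition~\ref{pro:thin}}
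Compute $\mc M$ for $G,s,t,k$ by Theorem~\ref{thm:fa}(b). For each $M\in\mc M$ with flow value at most $k$, fix a maximum flow of $G+M$.

For $e\in K$, list the farthest members of $\mc C(e,Y_e)$ as $W_1(e),\dots,W_m(e)$. For each $l\le m$, record a set $M_l\in\mc M$ that captures $W_l(e)$, and the flow path $P_l$ of $G+M_l$ that contains $e$. Group the arcs by the record $(m,M_1,P_1,\dots,M_m,P_m)$. By Lemma~\ref{lem:far}, $m$ is bounded in terms of $k$, so the number of groups is small.

Fix a group and $l\le m$. Call $e_1<\dots<e_N$ in this group a \emph{reversed sequence} if these arcs occur on $P_l$ in the opposite order. For such a sequence, let $C_a$ consist of $W_l(e_a)$ and the arcs entering $Y_{e_a}$. Then $|C_a|\le2k$, and the following hold in $G-C_a$.
\begin{itemize}
\item The head of $e_a$ reaches $t$, by the definition of $\mc C(e_a,Y_{e_a})$.
\item For $b<a$, the head of $e_b$ is outside $Y_{e_a}$, so it does not reach $t$.
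\item For $b>a$, the arc $e_b$ precedes $e_a$ on $P_l$. By (F), its head does not reach $t$.
\end{itemize}
By Lemma~\ref{lem:iso}, $N\le(2k+1)/\varepsilon(2k+1)$.

Let $d_l(e)$ be the length of a longest reversed sequence ending in $e$. Split each group by the vector $(d_1(e),\dots,d_m(e))$. The number of resulting classes is small.

Let $e<e'$ be in the same class. Then $e'$ follows $e$ on every $P_l$, since otherwise $d_l(e')>d_l(e)$. By (F), $\tail(e')\notin R(W_l(e))$ for all $l$. Every $W\in\mc C(e,Y_e)$ has $R(W)\subseteq R(W_l(e))$ for some $l$, which proves the claim.
\end{pf}

\begin{pf}{Theorem~\ref{thm:rank}}
We describe a sequence of guesses. Inconsistent guesses are discarded.

\smallskip\noindent\emph{Step 1: flat requests.}
A path without descending arcs has at most $r$ arcs along which the rank increases. They split it into pieces of constant rank. For each request, guess these arcs and the ranks of the pieces. Shrink the lists of the endpoints of the pieces to the guessed ranks, and replace the request by one request for each piece. There are $n^{O(pr)}$ guesses. A solution of a new instance solves the old one, and every old solution solves some new instance. So we may assume that there are at most $p(r+1)$ requests, and that each request $(s,t)$ has $s\neq t$ and $L(s)=L(t)=\{\ell\}$ for some $\ell$.

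\smallskip\noindent\emph{Step 2: rankings as cuts.}
Define a digraph $H$ with vertices $(v,\ell)$ for $1\le\ell\le r$, a source $\sigma$, and a sink $\omega$. Read $(v,0)$ as $\sigma$ and $(v,r+1)$ as $\omega$. The arcs are:
\begin{itemize}
\item a rigid arc $(v,\ell+1)\to(v,\ell)$ for $1\le\ell<r$;
\item a rigid arc $(v,\ell)\to(v,\ell+1)$ for each $\ell\in\{0,\dots,r\}\sm L(v)$;
\item a copy $e^\ell\!:(v,\ell)\to(w,\ell)$ of each arc $e\!:v\to w$ of $G$, for $1\le\ell\le r$.
\end{itemize}
A ranking $\lambda$ corresponds to $X_\lambda=\{\sigma\}\cup\{(v,\ell)\mid 1\le\ell\le\lambda(v)\}$. These are exactly the sets that contain $\sigma$, omit $\omega$, and are left by no rigid arc. The copy $e^\ell$ leaves $X_\lambda$ iff $\lambda(\head(e))<\ell\le\lambda(\tail(e))$.

Assume a solution exists, and choose one, $\lambda^*$, for which $Z=\delta^+(X_{\lambda^*})$ is smallest. Then $|Z|\le rk$. Moreover, $Z$ is an S-minimal $(\sigma,\omega)$-cut. Indeed, if $Z'\subsetneq Z$ were a cut, the vertices reachable from $\sigma$ in $H-Z'$ would give a ranking with a smaller cut. Its descending arcs would all descend under $\lambda^*$, so it would be a solution too.

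\smallskip\noindent\emph{Step 3: a frame.}
Use Theorem~\ref{thm:fa}(b) to guess a set $M$ that captures $Z$, and fix a maximum flow of $H+M$. Let $z^*_1,\dots,z^*_q$ be the descending arcs of $\lambda^*$. Guess $q\le k$, and the ranks $\alpha_i>\beta_i$ of the tail and head of each $z^*_i$. For $\beta_i<\ell\le\alpha_i$, guess the flow path $F_{i,\ell}$ that contains the copy of $z^*_i$ at level $\ell$. The pairs $(i,\ell)$ must correspond bijectively to the flow paths.

Let $K_i$ be the set of arcs $e$ of $G$ such that $e^\ell$ lies on $F_{i,\ell}$ for all $\beta_i<\ell\le\alpha_i$, and some minimum cut of $H+M$ contains all these copies. This can be tested with (\ref{eq:flow}). To make the $K_i$ disjoint, number the arcs of $G$ in binary. For each $i<j$, guess a position at which the numbers of $z_i^*$ and $z_j^*$ differ, and their bits there. Restrict $K_i$ and $K_j$ accordingly. The number of guesses in this step is small.

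For fixed $i$, all paths $F_{i,\ell}$ induce the same order on $K_i$. To see this, let $\ell<\ell'$, and let $d$ precede $e$ on $F_{i,\ell'}$. Take a set $X$ satisfying (\ref{eq:flow}) that is left by both $e^\ell$ and $e^{\ell'}$. Then $\head(d^{\ell'})\in X$. The rigid arcs give $\head(d^\ell)\in X$, so $d$ precedes $e$ on $F_{i,\ell}$. We order $K_i$ in this way.

Define a frame with tracks $K_i$ and additional variables for membership in a set $X$. Its formula requires $\sigma\in X$, $\omega\notin X$, the implications (\ref{eq:flow}) for $H+M$, and
\[
[z_i\ge e]\leftrightarrow[\tail(e^\ell)\in X],\qquad [z_i>e]\leftrightarrow[\head(e^\ell)\in X]
\]
for $e\in K_i$ and $\beta_i<\ell\le\alpha_i$. A model gives a point $z$ and a ranking $\lambda$ with $X=X_\lambda$. The copies $z_i^\ell$ with $\beta_i<\ell\le\alpha_i$ leave $X$. They account for all flow paths, so no other arc leaves $X$. Therefore:
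\begin{itemize}
\item[(i)] The descending arcs are exactly $z_1,\dots,z_q$, and $z_i$ goes from rank $\alpha_i$ to rank $\beta_i$.
\item[(ii)] If $e>z_i$ in $K_i$, then $\lambda(\tail(e))\le\beta_i$.
\item[(iii)] If $e<z_i$ in $K_i$, then $\lambda(\head(e))\ge\alpha_i$.
\end{itemize}
For the correct guesses, $z^*$ is a point. Drop all arcs that occur in no point.

\smallskip\noindent\emph{Step 4: thinning.}
Consider a request $(s,t)$ of rank $\ell$. Call $i$ \emph{low} if $\beta_i<\ell$, and \emph{high} otherwise. For high $i$ and $e\in K_i$, let $\lambda_e$ be the ranking of the least model with $z_i=e$ in the frame of Step~3. Put $Y_e=\{v\mid\lambda_e(v)\le\ell\}$.

This set contains $t$. Every arc entering it descends under $\lambda_e$, so there are at most $k$ such arcs. By (iii) and $\alpha_i>\beta_i\ge\ell$, it contains the head of no earlier arc of $K_i$. So Proposition~\ref{pro:thin} applies to $K_i$.

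Compute these partitions for all requests and all their high indices. In each partition, guess the class of $z^*_i$, and drop the other arcs. The number of guesses is again small.

\smallskip\noindent\emph{Claim.} In the resulting frame, if a point $z$ separates $s$ from $t$ in $G$ for a request $(s,t)$, then $z$ has a tidy barrier for $G,s,t$.

\smallskip
Let $\ell$ be the rank of the request, and let $\lambda$ be the ranking of a model for $z$. Let $O$ be the set of vertices that reach $t$ in $G-z$. Then $s\notin O$, and by (i) all vertices of $O$ have rank at most $\ell$. Let $W_0$ consist of all $z_i$ with $i$ low, and those $z_i$ with $i$ high that enter $O$. It contains every arc entering $O$, so it is an $(s,t)$-cut. Hence $S=R(W_0)$ is a barrier for $z$. We check tidiness for the two kinds of indices.

By (i), every arc from a rank at least $\ell$ to a rank below $\ell$ is some $z_i$ with $i$ low. So all vertices of $S$ have rank at least $\ell$. For low $i$, (ii) now shows that no arc later than $z_i$ has its tail in $S$.

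Let $i$ be high, and suppose $e=z_i$ leaves $S$. Then $e\in W_0$, so $\head(e)\in O$. Thus $G-(W_0\sm\{e\})$ has a path from $s$ to $t$. Choose an S-minimal cut $W\subseteq W_0$, which must contain $e$. Since $\lambda_e\le\lambda$, we have $O\subseteq Y_e$. So $\head(e)$ reaches $t$ in $G[Y_e]-W$, and $W\in\mc C(e,Y_e)$. By Proposition~\ref{pro:thin}, no later arc remaining in $K_i$ has its tail in $R(W)$. As $S\subseteq R(W)$, the claim follows.

\smallskip\noindent\emph{Step 5: exclusion.}
Apply Proposition~\ref{pro:excl} for the requests one after another, each time to all current subframes. By the claim, the remaining points are exactly those that break no request. Accept if, for some sequence of guesses, a point remains.

Properties (i)--(iii) and the claim hold for every consistent guess. So a remaining point always gives a solution. If a solution exists, $z^*$ remains for the correct guesses. Step~1 makes polynomially many guesses, the later steps make a small number, and each guess is processed in FPT time.
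\end{pf}

\begin{pf}{Proposition~\ref{pro:hard}}
We reduce from Multicolored Clique, which is W[1]-hard \cite{Cygan}. We are given relations $P_{ii'}\subseteq\{1,\dots,N\}^2$ for $1\le i<i'\le m$, and the parameter is $m$. The question is whether there are $a_1,\dots,a_m$ with $(a_i,a_{i'})\in P_{ii'}$ for all $i<i'$. Put $k=8m+\binom m2$. For $c\in\{1,2\}$ write $\bar c=3-c$.

\smallskip\noindent\emph{Construction.}
For each $c$, create \emph{hubs} $h^c_0,\dots,h^c_{2m}$. For $1\le j\le 2m$, create a ladder as in Example~\ref{ex:ladder}, with paths $U^c_j$ and $V^c_j$, which we call \emph{wires}. The eight wires with $j\in\{i,m+i\}$ \emph{belong to} $i$. The arcs of wires are non-rigid, and so is the arc $\tau\!:h^1_{2m}\to h^2_0$. The rungs are rigid. The following arcs are also rigid, unless stated otherwise.
\begin{enumerate}
\item For each ladder, add $h^c_{j-1}\to U^c_j[0]$, \ $U^c_j[N]\to t_c$, \ $s_{\bar c}\to V^c_j[0]$, and $V^c_j[N]\to h^c_j$.
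\item Add $s_1\to h^1_0$ and $h^2_{2m}\to t_1$. For $0\le j\le2m$, add $h^1_j\to t_2$ and $s_2\to h^2_j$.
\item For all $i$ and $c$, all $j,j'\in\{i,m+i\}$, and $0\le a\le N$, add a \emph{link} $U^c_j[a]\to V^{\bar c}_{j'}[a]$.
\item For $i<i'$, add a \emph{grid} of \emph{cells} $(a,b)\in\{1,\dots,N\}^2$. Each cell is an arc with two new endpoints, and it is non-rigid iff $(a,b)\in P_{ii'}$. Join the head of $(a,b)$ to the tails of $(a,b-1)$ and $(a-1,b)$, where these exist. Attach each row $a$ and each column $b$ by
\[
\begin{array}{ll}
U^1_{m+i}[a-1]\to\tail(a,N), &\quad \head(a,1)\to V^2_i[a],\\[1mm]
U^2_{m+i'}[b-1]\to\tail(N,b), &\quad \head(1,b)\to V^1_{i'}[b].
\end{array}
\]
\end{enumerate}

\noindent\emph{A clique gives a solution.}
Let $\Gamma$ consist of the $a_i$-th arc of every wire belonging to $i$, for all $i$, and the cell $(a_i,a_{i'})$ of every grid. Then $|\Gamma|=k$. Every ladder belonging to $i$ can still be crossed by its $a_i$-th rung. So $G-\Gamma$ has a path from $s_1$ to $t_1$ through all hubs and $\tau$.

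For each $c$, let $S_c$ consist of the following vertices:
\begin{itemize}
\item $s_c$, $t_{\bar c}$, all hubs $h^c_j$, and all vertices of all wires $V^c_j$;
\item the vertices $U^c_j[a]$ and $V^{\bar c}_j[a]$ with $a<a_i$, where the wire belongs to $i$;
\item in each grid, the tail of the removed cell, and both ends of every cell $(a,b)$ such that
\[
\begin{array}{ll}
a<a_i,\ \text{ or }\ a=a_i\text{ and }b>a_{i'} &\quad(\text{for }c=1),\\
b<a_{i'},\ \text{ or }\ b=a_{i'}\text{ and }a>a_i &\quad(\text{for }c=2).
\end{array}
\]
\end{itemize}
No arc of $G-\Gamma-\tau$ leaves $S_c$. This is immediate for wires, rungs, and the arcs of items 1--3. For a grid and $c=1$, the entering arcs with tail in $S_1$ go to the start of a row $a\le a_i$. Grid arcs never increase the row, and row $a_i$ is interrupted at the removed cell. So only the exits of rows $a<a_i$ have their tails in $S_1$, and they lead to $V^2_i[a]\in S_1$. All column exits lead into $V^1_{i'}\subseteq S_1$. The case $c=2$ is symmetric. Since $t_c\notin S_c$, the graph $G-\Gamma-\tau$ is not linked.

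\smallskip\noindent\emph{A solution gives a clique.}
Let $\Gamma$ be a solution, and put $G'=G-\Gamma-\tau$. Some simple path from $s_c$ to $t_c$ in $G-\Gamma$ uses $\tau$. Because of the arc $h^1_{2m}\to t_2$, we have $c=1$. So $G'$ has a path $\pi_1$ from $s_1$ to $h^1_{2m}$, and a path $\pi_2$ from $h^2_0$ to $t_1$.

In $G'$, no hub $h^2_j$ reaches a hub $h^1_{j'}$, since otherwise $s_2$ would reach $t_2$. So $\pi_c$ visits only hubs with superscript $c$. The wires $V^2_j$ lead only to hubs with superscript $2$, so $\pi_1$ begins with $s_1\to h^1_0$. The wires $U^1_j$ are entered only from hubs with superscript $1$, so $\pi_2$ ends with $h^2_{2m}\to t_1$. Thus each $\pi_c$ travels from $h^c_0$ to $h^c_{2m}$.

After $h^c_{j-1}$, the path enters $U^c_j$. It cannot take a link, since that leads to a hub with the other superscript. If it takes a rung, its next hub is $h^c_j$. If it enters a grid, then $j>m$ and its next hub has index at most $m\le j-1$. So the hub index increases only by one at a time, and only through a rung. Hence $\pi_c$ visits all hubs $h^c_j$, and crosses every ladder $(U^c_j,V^c_j)$ by a rung.

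It follows that, in $G'$, every hub $h^c_j$ is reachable from $s_c$ and reaches $t_{\bar c}$. As $G'$ is not linked, every wire contains an arc of $\Gamma$. Let $x^c_j$ be the position of the first removed arc of $U^c_j$, and $y^c_j$ that of the last removed arc of $V^c_j$. Since the ladder is crossed, $y^c_j\le x^c_j$.

Let $j,j'\in\{i,m+i\}$. Through a link, $s_c$ reaches $V^{\bar c}_{j'}[x^c_j-1]$. The end of that wire reaches $t_c$, so $x^c_j\le y^{\bar c}_{j'}$. Altogether,
\[
y^1_j\ \le\ x^1_j\ \le\ y^2_{j'}\ \le\ x^2_{j'}\ \le\ y^1_j .
\]
So the eight positions belonging to $i$ have a common value $a_i$.

Now $s_1$ reaches $U^1_{m+i}[a_i-1]$, and $V^2_i[a_i]$ reaches $t_1$. Hence $\Gamma$ contains a cell in row $a_i$ of the grid for $i<i'$. In the same way, it contains a cell in column $a_{i'}$. The wires use at least $8m$ arcs of $\Gamma$, so each grid contains exactly one. That arc is the cell $(a_i,a_{i'})$, which is therefore non-rigid. So $(a_i,a_{i'})\in P_{ii'}$.
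\end{pf}

\begin{pf}{Corollary~\ref{cor:path}}
Let $\Q$ be a path pattern with word $\theta_1\cdots\theta_m$, and let $D\not\models\Q$. Let $g(a)<m$ be the largest $j$ such that the first $j$ variables have a match whose last constant reaches $a$, or $0$ if there is none. Then $g$ does not decrease along edges, and the type of $a$ does not include $\theta_{g(a)+1}$. These two properties exclude a match, because by induction the $j$-th constant of a match would have $g\ge j$. Both persist when we add $E(a,b)$ with $g(a)\le g(b)$. So $\Q$ is orderable.

Conversely, let $\Q$ be a connected orderable DAG pattern. Instances that falsify $\Q$ are closed under disjoint union. Hence one of the finitely many safe templates of Proposition~\ref{pro:temp}, say $T$, is fitted by all of them. Otherwise, the disjoint union of one counterexample for each template would fit none.

View $\Q$ as an instance $D_\Q$, with a tuple $E(x,y)$ for each atom $x\preceq y$. It does not fit $T$. Process its constants in topological order. Give each the least rank that admits its type and is at least the ranks of its predecessors. This must fail at some constant. Tracing back through predecessors of maximum rank gives a directed path of $D_\Q$ that, with its labels, does not fit $T$. So this path, viewed as an instance, satisfies $\Q$. Hence the corresponding path pattern implies $\Q$. It is also implied by $\Q$, being part of it. The complexity statements follow from Theorem~\ref{thm:main}.
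\end{pf}

\end{document}
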